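# A branch-and-bound algorithm with $O(\varepsilon^{-n/2})$ relaxations for sums of arbitrarily many ratios in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the work of branch-and-bound for minimizing the sum of the $q$th powers of the absolute values of $r$ linear ratios over a polytope in $\mathbb R^n$, where $n$ and $q$ are fixed and the denominators are positive. Let $T$ be the total range of the terms divided by the absolute tolerance $\varepsilon$, and let $L=1+\ln\kappa$, where $\kappa$ is the largest factor by which a denominator varies. Our randomized algorithm always returns a certified $\varepsilon$-optimal solution. It solves $O(L^nT^{n/2})$ linear programming relaxations in expectation, whatever the numbers of ratios and constraints. Every method that branches in the variable space and underestimates the terms separately by convex functions needs $\Omega((T\min\{L,T\})^{n/2})$ relaxations in the worst case. We attain this order deterministically when the number of constraints is bounded. The bound of Kuno and Masaki needs $\Omega(T^n)$ relaxations in the worst case, under any subdivision rule. The main tool is a volume inequality for weighted logarithmic barriers.

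**Key words:** Global optimization, sum-of-ratios optimization, branch-and-bound, worst-case complexity, logarithmic barrier.

## 1 Introduction

Estimation problems in multiple-view geometry lead to sums of linear ratios with few variables and many terms [13]. Triangulation, for example, has three variables and two ratios per camera. Algorithms that branch on the ratios or their denominators [12, 14] search a space whose dimension grows with the number $r$ of terms, and approximation schemes based on geometric grids [9, 18] are polynomial only for fixed $r$. Kuno and Masaki [15] therefore proposed branching in the space of the $n$ variables; a further linear relaxation for this setting is given in [3]. Their main theorem [15, Theorem 3.6 and Corollary 3.7] establishes convergence, and finite termination for a positive tolerance, but gives no bound on the number of iterations. In their experiments this number did not grow with $r$.

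For smooth objectives, second-order relaxations are known to need $O(\varepsilon^{-n/2})$ boxes (see, e.g., [20]). The constant depends on second derivatives. If a denominator varies by a factor $\kappa$, the resulting estimate carries a factor of order $\kappa^n$. Geometric grids on a triangulation of the feasible set replace $\kappa$ by its logarithm, but introduce a factor $m^{\lfloor n/2\rfloor}$, where $m$ is the number of constraints. In vision problems $m$ grows with $r$.

The purpose of this paper is to obtain the exponent $n/2$ with a constant that is polynomial in $\ln\kappa$ and independent of both $r$ and $m$. With $T$ and $L$ as in the abstract, and with $n$ and $q$ fixed, we prove the following bounds on the number of relaxations.

| Setting | Bound | Theorem |
|---|---|---|
| Any $r$ and $m$, in expectation | $O(L^nT^{n/2})$ | 3.8 |
| Any $r$, deterministic | $O(\min\{T^n,\,(m+1)^{\lfloor n/2\rfloor}(LT)^{n/2}\})$ | 4.1 |
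| Any termwise convex relaxation, worst case | $\Omega((T\min\{L,T\})^{n/2})$ | 4.2 |
| The bound of [15], any subdivision, worst case | $\Omega(T^n)$ | 4.2 |

Among termwise relaxations, the exponent $n/2$ is thus optimal, and a dependence on $\ln\kappa$ cannot be avoided at that exponent. For bounded $m$ the worst-case order is determined exactly. To our knowledge, no earlier bound has the three features of the first row together.

Section 2 defines the problem and the class of methods considered. Section 3 develops the relaxation, the subdivision rule and the volume inequality, and then analyzes the algorithm. Section 4 gives the deterministic bounds and the lower bounds, and closes with the remaining gap.

## 2 Sum-of-ratios optimization problem

We consider

$$
\left|\begin{array}{ll}
\text{minimize} & F(x)=\displaystyle\sum_{i=1}^r|f_i(x)|^q,\qquad f_i=a_i/p_i,\\
\text{subject to} & x\in D=\{x\in\mathbb R^n\mid Ax\ge b,\ 0\le x\le v\},
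\end{array}\right. \tag{1}
$$

where $A$ has $m$ rows, $a_i$ and $p_i$ are affine, and $q$ is a positive integer. As in [15], we assume that $D\ne\emptyset$ and that every $p_i$ is positive on $D$. Ratios that are constant on $D$ are deleted. Let $F^*$ be the optimal value. Write $\operatorname{osc}_C h=\max_Ch-\min_Ch$, and put

$$
w_i=\operatorname{osc}_D|f_i|^q,\qquad W=\sum_{i=1}^rw_i,\qquad
\kappa=\max_i\frac{\max_Dp_i}{\min_Dp_i},\qquad L=1+\ln\kappa,\qquad T=\frac W\varepsilon .
$$

We seek $x\in D$ with $F(x)\le F^*+\varepsilon$. Every feasible point qualifies if $\varepsilon\ge W$, so we assume $T\ge1$. Arithmetic is exact, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $n$ and $q$.

In triangulation, $\kappa$ is the largest ratio of two feasible depths in one camera. If the residuals are bounded on $D$, then $T$ is controlled by the tolerance per residual. Such bounds on residuals are linear constraints, and so are lower bounds on depths. This is why independence of $m$ matters.

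### 2.1 Termwise certificates

An *$\varepsilon$-certificate* is a finite family of convex sets $C\subset D$ covering $D$, together with convex functions $G_{C,i}\le|f_i|^q$ on $C$, such that

$$
\inf_{x\in C}\sum_{i=1}^rG_{C,i}(x)\ge F^*-\varepsilon\qquad\text{for every }C .
$$

Its *size* is the number of sets. A branch-and-bound method that partitions the variable space into convex sets and relaxes the terms one at a time produces such a certificate when it stops. It solves at least one relaxation for each set.

The lower bound of [15] equals $\sum_i\min_C|f_i|^q$, so its functions $G_{C,i}$ are constants. Relaxations that couple different terms, and methods of real algebraic geometry, lie outside this model.

## 3 Branch-and-bound algorithm

### 3.1 Linear programming relaxation

Let $\alpha_i=\min_Df_i$ and $\Delta_i=\operatorname{osc}_Df_i$. Introduce the affine functions

$$
p_{r+i}=p_i+\frac{a_i-\alpha_ip_i}{\Delta_i},\qquad i=1,\dots,r,
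$$

and put $w_{r+i}=w_i$. On $D$ we have $p_{r+i}/p_i=1+(f_i-\alpha_i)/\Delta_i\in[1,2]$. Hence each of $p_1,\dots,p_{2r}$ is positive on $D$ and varies there by a factor at most $2\kappa$.

A *cell* is a nonempty polytope $C\subset D$. Define

$$
\theta_j(C)=1-\frac{\min_Cp_j}{\max_Cp_j},\qquad
\varphi_i(C)=\frac{\operatorname{osc}_Cf_i}{\Delta_i},\qquad
\operatorname{err}(C)=4q^2\sum_{i=1}^rw_i\varphi_i(\theta_i+\theta_{r+i}).
$$

The minimum of $p_{r+i}/p_i$ on $C$ is at least $1-\theta_i-\theta_{r+i}$ times its maximum. Therefore

$$
\varphi_i\le2(\theta_i+\theta_{r+i}),\qquad
\operatorname{err}(C)\le16q^2\sum_{j=1}^{2r}w_j\theta_j^2. \tag{2}
$$

Let $[\underline f_i,\overline f_i]$ be the range of $f_i$ on $C$, and let $\mu_i=\min_C|f_i|$. Using estimators of the type in [14, 17], set

$$
\psi_i=\max\left\{\mu_i,\ \ \underline f_i+\frac{a_i-\underline f_ip_i}{\max_Cp_i},\ \ -\overline f_i+\frac{\overline f_ip_i-a_i}{\max_Cp_i}\right\},
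\qquad G_{C,i}=\mu_i^q+q\mu_i^{q-1}(\psi_i-\mu_i),
$$

where $0^0=1$. The *relaxation* $\mathrm{LP}(C)$ is to minimize $\sum_iG_{C,i}$ over $C$, which is a linear programming problem. Denote its value by $\beta(C)$. Its coefficients, and $\operatorname{err}(C)$, are obtained from $O(r)$ linear or linear fractional programs over $C$. Since $G_{C,i}\ge\mu_i^q$, this bound is never weaker than that of [15].

**Proposition 3.1.** *On $C$ we have $G_{C,i}\le|f_i|^q$ and $F-\sum_iG_{C,i}\le\operatorname{err}(C)$. In particular, an optimal solution $x$ of $\mathrm{LP}(C)$ satisfies $F(x)\le\beta(C)+\operatorname{err}(C)$.*

*Proof.* The second and third entries of $\psi_i$ fall short of $f_i$ and $-f_i$ by

$$
(f_i-\underline f_i)\Bigl(1-\frac{p_i}{\max_Cp_i}\Bigr)\quad\text{and}\quad(\overline f_i-f_i)\Bigl(1-\frac{p_i}{\max_Cp_i}\Bigr),
$$

respectively. Hence $0\le|f_i|-\psi_i\le\Delta_i\varphi_i\theta_i$. Also $0\le|f_i|-\mu_i\le\Delta_i\varphi_i$. With $M_i=\max_D|f_i|$, Taylor's formula at $\mu_i$ gives

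$$
0\le|f_i|^q-G_{C,i}\le\tfrac12q(q-1)M_i^{q-2}\Delta_i^2\varphi_i^2+qM_i^{q-1}\Delta_i\varphi_i\theta_i .
$$

Since $\Delta_i\le2\operatorname{osc}_D|f_i|$, we have $\Delta_i\le2M_i$ and $M_i^{q-1}\Delta_i\le2w_i$. The right-hand side is therefore at most $2q(q-1)w_i\varphi_i^2+2qw_i\varphi_i\theta_i$. Apply the first inequality of (2) and sum over $i$. □

We need the weighted cutting theorem [4, 5, 16]. Given finitely many weighted hyperplanes in $\mathbb R^n$ and an integer $k\ge1$, it provides $O(k^n)$ closed, full-dimensional, possibly unbounded simplices covering $\mathbb R^n$, such that the hyperplanes meeting the interior of any one simplex carry at most a fraction $1/k$ of the total weight. For fixed $n$, the simplices are computed deterministically in time polynomial in $k$ and the number of hyperplanes.

**Lemma 3.2.** *Let $h_1,h_2,\dots$ be finitely many functions on a cell $C$. Suppose each is a continuous nondecreasing function of a linear ratio whose denominator is positive on $C$. For every integer $k\ge1$, $C$ is the union of $O(k^n)$ cells $C'$ satisfying*

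$$
\sum_j\operatorname{osc}_{C'}h_j\le\frac2k\sum_j\operatorname{osc}_Ch_j .
$$

*Proof.* For each nonconstant $h_j$, take the $k-1$ values that divide its range into equal parts. For each value, choose a level hyperplane of the underlying ratio on which $h_j$ takes that value, and give it weight $\operatorname{osc}_Ch_j/k$. Apply the cutting theorem, and let $C'$ be a nonempty intersection of $C$ with a simplex.

If $n_j$ of the chosen values lie strictly inside the range of $h_j$ on $C'$, then the corresponding hyperplanes meet the interior of the simplex, and $\operatorname{osc}_{C'}h_j\le(n_j+1)\operatorname{osc}_Ch_j/k$. Summing over $j$ proves the claim. □

**Proposition 3.3.** *A cell $C$ can be divided into $O((1+\operatorname{err}(C)/\varepsilon)^n)$ cells $C'$ with $\operatorname{err}(C')\le\varepsilon$.*

*Proof.* Apply Lemma 3.2 to $h_i=4q^2w_i(\theta_i(C)+\theta_{r+i}(C))f_i/\Delta_i$. Since $\theta_j(C')\le\theta_j(C)$, we obtain $\operatorname{err}(C')\le2\operatorname{err}(C)/k$. □

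### 3.2 Subdivision rule

Proposition 3.3 alone gives the exponent $n$. We shall use it only to finish cells that are already small in the geometry of a random logarithmic barrier.

Add the functions $p_{2r+l}(x)=x_l+v_l+1$ for $l=1,\dots,n$, and let $g_j=\nabla p_j$. For $j\le2r$, draw independent Poisson variables $\omega_j$ with means $w_j/\varepsilon$. For $j>2r$, put $\omega_j=1$. Summing over the indices with $\omega_j>0$, define

$$
\Phi(x)=-\sum_j\omega_j\ln p_j(x),\qquad
H_\omega(x)=\sum_j\omega_j\frac{g_jg_j^\top}{p_j(x)^2},\qquad
\|y\|_x^2=y^\top H_\omega(x)y .
$$

The added functions make $H_\omega$ positive definite.

We maintain a finite set $Z\subset D$ of *sites* and its Bregman Voronoi diagram [2]. With $B(x,z)=\Phi(x)-\Phi(z)-\nabla\Phi(z)^\top(x-z)$, the region of $z$ is

$$
V(z)=\{x\in D\mid B(x,z)\le B(x,z')\text{ for all }z'\in Z\}.
$$

The inequalities are linear in $x$, so $V(z)$ is a cell, and it contains $z$. These regions cover $D$, and adding sites can only shrink an existing region.

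Factor $H_\omega(z)=R^\top R$. By $2n$ linear programs, find the componentwise minimum $\underline u$ and maximum $\overline u$ of $R(x-z)$ over $V(z)$. Put

$$
C(z)=\{x\in D\mid\underline u\le R(x-z)\le\overline u\}\supset V(z).
$$

We call $C(z)$ *small* if all components of $\underline u$ and $\overline u$ lie in $[-1/2,1/2]$. Otherwise one of the linear programs returns $y\in V(z)$ with $\|y-z\|_z>1/2$. Branching consists of adding this point $y$ to $Z$.

For the analysis, define the Dikin ellipsoid (cf. [19]) $E(z)=\{x\mid\|x-z\|_z\le1/10\}$ and the polytope

$$
P_\omega=\{x\in\mathbb R^n\mid\tfrac12\min_Dp_j\le p_j(x)\le2\max_Dp_j\text{ whenever }\omega_j>0\}.
$$

**Lemma 3.4.** *Starting from one site, the rule generates sites whose ellipsoids $E(z)$ are pairwise disjoint and contained in $P_\omega$. Moreover,*

$$
\|\cdot\|_z/1.1\le\|\cdot\|_x\le\|\cdot\|_z/0.9\qquad\text{for }x\in E(z). \tag{3}
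$$

*Proof.* Put $t_j=p_j(x)/p_j(z)-1$. Then

$$
\|x-z\|_z^2=\sum_j\omega_jt_j^2,\qquad B(x,z)=\sum_j\omega_j\bigl(t_j-\ln(1+t_j)\bigr).
$$

Positive weights are at least one, so $|t_j|\le\|x-z\|_z$ whenever $\omega_j>0$. This gives (3) and $E(z)\subset P_\omega$. It also gives

$$
\tfrac13\|x-z\|_z^2\le B(x,z)\le\|x-z\|_z^2\qquad\text{if }\|x-z\|_z\le\tfrac12 .
$$

Let $y\in V(z)$ be a new site. Convexity of $B(\cdot,z)$ yields $B(y,z)\ge1/12$. Hence $B(y,z')\ge1/12$, and so $\|y-z'\|_{z'}>1/4$, for every earlier site $z'$. If $E(y)$ met $E(z')$, two applications of (3) would give $\|y-z'\|_{z'}\le0.1+0.1\cdot1.1/0.9<1/4$, a contradiction. □

### 3.3 Volume of the search region

To count the ellipsoids we bound the volume of $P_\omega$ in the metric $H_\omega$. For the Hilbert and Funk metrics of a polytope, the volume of large balls is governed by the number of flags [10, 22]. We need a bound that depends only on the total weight. The proof below is an integral form of Seidel's proof of the asymptotic upper bound theorem [21], which splits the constraints at a vertex by the signs of their multipliers.

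In this subsection, $P\subset\mathbb R^n$ is any full-dimensional polytope. The $p_j$ are finitely many affine functions, positive on $P$, with $\max_Pp_j\le K\min_Pp_j$, whose gradients $g_j$ span $\mathbb R^n$. The weights $\omega_j$ are arbitrary positive numbers. Put

$$
H(x)=\sum_j\omega_j\frac{g_jg_j^\top}{p_j(x)^2},\qquad\Lambda=1+\ln K,\qquad\omega_I=\prod_{j\in I}\omega_j .
$$

A *basis* is a set $S$ of $n$ indices with independent gradients. Define

$$
\rho_S(x)=\frac{|\det(g_j)_{j\in S}|}{\prod_{j\in S}p_j(x)},\qquad
\pi_x(S)=\frac{\omega_S\,\rho_S(x)^2}{\det H(x)} .
$$

By the Cauchy–Binet formula, $\pi_x$ is a probability distribution on the bases. For a set $I$ with independent gradients, let $\pi_x(I)=\sum_{S\supset I}\pi_x(S)$, which is positive. Applying Cauchy–Binet to $H$ with its $i$th term removed shows that

$$
\pi_x(\{i\})=\omega_i\,g_i^\top H(x)^{-1}g_i/p_i(x)^2. \tag{4}
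$$

Fix such a set $I$, and slice $P$ by the equations $p_i(x)=s_i$, $i\in I$. Almost every nonempty slice has dimension $n-|I|$. It satisfies the same hypotheses, with the gradients replaced by their orthogonal projections onto its direction space. We mark objects of the slice by primes. For a basis $S=I\cup J$, where the union is disjoint,

$$
\rho_S\,dx=\rho'_J\,dx'\prod_{i\in I}\frac{ds_i}{s_i},\qquad
\pi_x(S)=\pi_x(I)\,\pi'_x(J). \tag{5}
$$

To see this, let $\nu$ be the volume of the parallelepiped spanned by $g_i$, $i\in I$. Then $|\det(g_j)_{j\in S}|=\nu|\det(g'_j)_{j\in J}|$ and $dx=dx'\,ds/\nu$, which gives the first identity. As functions of $J$, both $\pi_x(I\cup J)$ and $\pi'_x(J)$ are proportional to $\omega_J(\rho'_J)^2$, which gives the second. In dimension zero we use counting measure and $\rho'_\emptyset=\pi'_x(\emptyset)=1$.

Given $c\in\mathbb R^n$, call a basis $S$ *$c$-positive* if $c=\sum_{j\in S}\lambda_jg_j$ with every $\lambda_j>0$.

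**Lemma 3.5.** *For every $c\in\mathbb R^n$,*

$$
\int_P\ \sum_{S\ c\text{-positive}}\pi_x(S)\rho_S(x)\,dx\le A_n:=(n!)^3\Lambda^n .
$$

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Let $n\ge1$. We may assume $c\ne0$, as otherwise the sum is empty. Let $[t_0,t_1]$ be the range of $c^\top x$ on $P$, and define on this interval

$$
\bar p_j(t)=\max\{p_j(y)\mid y\in P,\ c^\top y\le t\},\qquad
\bar H(t)=\sum_j\omega_j\frac{g_jg_j^\top}{\bar p_j(t)^2},\qquad
\nu_j(t)=\omega_j\,g_j^\top\bar H(t)^{-1}g_j .
$$

Each $\bar p_j$ is continuous, piecewise linear, concave and nondecreasing. Hence each $\nu_j$ is nondecreasing. Also $H(x)\succeq\bar H(c^\top x)$.

Let $S$ be $c$-positive, let $x\in P$, and choose $i\in S$ maximizing $\lambda_ip_i(x)$. If $y\in P$ and $c^\top y\le c^\top x$, then

$$
\lambda_ip_i(y)\le\sum_{j\in S}\lambda_jp_j(y)\le\sum_{j\in S}\lambda_jp_j(x)\le n\lambda_ip_i(x).
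$$

Thus $\bar p_i(c^\top x)\le ns$, where $s=p_i(x)$. For $u\ge\bar p_i(t_0)$, let $\tau_i(u)$ be the largest $t\in[t_0,t_1]$ with $\bar p_i(t)\le u$. We have shown that $ns\ge\bar p_i(t_0)$ and $c^\top x\le\tau_i(ns)$. By (4),

$$
\pi_x(\{i\})\le\nu_i(\tau_i(ns))/s^2 .
$$

Furthermore, $S\setminus\{i\}$ is $c'$-positive in the slice $p_i=s$, where $c'$ is the projection of $c$. Group the pairs $(S,x)$ by $i$, and use (5) and the induction hypothesis on each slice. The integral in the statement is then at most

$$
A_{n-1}\sum_i\int_{\bar p_i(t_0)/n}^\infty\frac{\nu_i(\tau_i(ns))}{s^3}\,ds
=n^2A_{n-1}\sum_i\int_{\bar p_i(t_0)}^\infty\frac{\nu_i(\tau_i(u))}{u^3}\,du .
$$

By concavity, $\bar p_i$ increases strictly until it reaches its maximum. Substitute $u=\bar p_i(t)$ below that maximum, and use $\tau_i(u)=t_1$ above it. The last sum becomes

$$
\int_{t_0}^{t_1}\sum_i\frac{\nu_i(t)}{\bar p_i(t)^3}\frac{d\bar p_i}{dt}\,dt+\sum_i\frac{\nu_i(t_1)}{2\bar p_i(t_1)^2}
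=\frac12\ln\frac{\det\bar H(t_0)}{\det\bar H(t_1)}+\frac n2 .
$$

Here we used that the integrand is $-\frac12\frac d{dt}\ln\det\bar H(t)$, and that $\sum_i\nu_i/\bar p_i^{\,2}=n$. Since $\bar H(t_0)\preceq K^2\bar H(t_1)$, the expression is at most $n\Lambda$. Finally, $n^3\Lambda A_{n-1}=A_n$. □

**Proposition 3.6.** *There is a constant $c_n$, depending only on $n$, such that*

$$
\int_P\sqrt{\det H(x)}\,dx\le c_n(1+\ln K)^n\Bigl(\sum_j\omega_j\Bigr)^{n/2}.
$$

*Proof.* By homogeneity, assume $\sum_j\omega_j=1$. Choose $c$ outside every subspace spanned by fewer than $n$ gradients. Each basis then splits as $S=I\cup J$, where the coefficients of $c$ in this basis are negative on $I$ and positive on $J$.

Let $\eta=4^{-n}/2$. Call $S$ *good at $x$* if $\pi_x(S)\ge\eta\,\pi_x(I)\pi_x(J)$. Since $\sum_{|I|=k}\pi_x(I)=\binom nk$, the other bases have total probability at most $\eta\sum_k\binom nk\binom n{n-k}\le1/2$. Therefore

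$$
\sqrt{\det H}\le2\sum_{S\text{ good}}\pi_x(S)\sqrt{\det H}=2\sum_{S\text{ good}}\sqrt{\omega_S\pi_x(S)}\,\rho_S .
$$

For good $S$ we have $\pi_x(S)\le\eta^{-1}\pi_x(S)^2/(\pi_x(I)\pi_x(J))$. The arithmetic–geometric mean inequality now gives

$$
\sqrt{\det H}\le\eta^{-1/2}\sum_S\left(\omega_I\frac{\pi_x(S)}{\pi_x(I)}+\omega_J\frac{\pi_x(S)}{\pi_x(J)}\right)\rho_S. \tag{6}
$$

Consider the first summand, and fix $I$. The sets $J$ that occur with $I$ are $c'$-positive in the slices $p_i=s_i$, $i\in I$. Each $\ln s_i$ ranges over an interval of length at most $\ln K$. By (5) and Lemma 3.5, the terms with this $I$ integrate to at most $\omega_I(\ln K)^{|I|}A_{n-|I|}\le\omega_IA_n$. Moreover, $\sum_I\omega_I\le\prod_j(1+\omega_j)\le e$.

The second summand is treated in the same way, with $-c$ in place of $c$. Hence (6) integrates to at most $2e\eta^{-1/2}A_n$. □

### 3.4 Description of the algorithm

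Whenever a relaxation is solved, its solution replaces the incumbent $x^\circ$ if it has a smaller value of $F$. The list $\mathcal U$ contains the sites whose regions have not yet been discarded.

```
algorithm barrier_ratio
begin
   draw the weights ω;  choose z in D;  Z := {z};  U := {z};  x° := z;
   while U ≠ ∅ do begin
      select any z in U;  compute C(z);  solve LP(C(z));
      if β(C(z)) ≥ F(x°) − ε then delete z from U
      else if C(z) is not small then
         add the point y of Section 3.2 to Z and to U
      else begin
         divide C(z) into cells C' with err(C') ≤ ε (Proposition 3.3);
         solve LP(C') for each C';  delete z from U
      end
   end
end;
```

A small cell may still have a large error, because many weights can be zero. We control the cost of the last branch by an exponential decay argument in the manner of [5, 6], combined with the leave-one-out estimate for leverage scores used in [7].

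The formula for $H_\omega(x)$ makes sense, regardless of signs, at every $x\in\mathbb R^n$ where no $p_j$ vanishes. At such points put

$$
\gamma_j(x)=\bigl(g_j^\top H_\omega(x)^{-1}g_j\bigr)^{1/2},\qquad
Y_\omega(x)=\sum_{j=1}^{2r}\frac{w_j}\varepsilon\,\frac{\gamma_j(x)^2}{p_j(x)^2+\gamma_j(x)^2}.
$$

The excluded points form a null set. Note that $Y_\omega(x)$ is nonincreasing in every $\omega_j$.

**Lemma 3.7.** *Let $\omega_1,\dots,\omega_{2r}$ be independent Poisson variables with means $w_j/((n+1)\varepsilon)$, and let the last $n$ weights be one. Then $\mathbb E(1+Y_\omega(x))^n=O(1)$, uniformly in $x$.*

*Proof.* First let the means be $\alpha w_j/\varepsilon$, for any $\alpha>0$, and put $u_j=g_j/p_j(x)$. By the Sherman–Morrison formula,

$$
\frac{\gamma_j^2}{p_j^2+\gamma_j^2}=u_j^\top(H_\omega+u_ju_j^\top)^{-1}u_j .
$$

A Poisson variable $X$ satisfies $\mathbb E[X]\,\mathbb E[\chi(X+1)]=\mathbb E[X\chi(X)]$ for every nonnegative function $\chi$. Consequently,

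$$
\alpha\,\mathbb EY_\omega=\mathbb E\sum_{j\le2r}\omega_j\,u_j^\top H_\omega^{-1}u_j\le n .
$$

The random weights in the statement are the sum of $k$ independent vectors of this kind, with $\alpha=1/(k(n+1))$. By Markov's inequality, each of these alone gives $Y>2n(n+1)k$ with probability at most $1/2$. Monotonicity implies $\Pr(Y_\omega>2n(n+1)k)\le2^{-k}$ for every integer $k\ge1$, and the lemma follows. □

**Theorem 3.8.** *Under the assumptions of Section 2, and for every outcome of the weights,* barrier_ratio *terminates with an $\varepsilon$-certificate and a point $x^\circ\in D$ satisfying $F(x^\circ)\le F^*+\varepsilon$. The expected number of relaxations solved is*

$$
O\bigl((1+\ln\kappa)^n\,(W/\varepsilon)^{n/2}\bigr),
$$

*with a constant depending only on $n$ and $q$.*

*Proof.* **Termination and correctness.** By (3), the integral of $\sqrt{\det H_\omega}$ over $E(z)$ is at least $11^{-n}$ times the volume of the unit ball. The integral over $P_\omega$ is finite, so Lemma 3.4 shows that only finitely many sites are created. Each iteration creates a site or deletes one from $\mathcal U$. Hence there are at most $2|Z|$ iterations, where $Z$ is the final set of sites.

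When $z$ leaves $\mathcal U$, its current region is covered by cells $C$ with $\beta(C)\ge F(x^\circ)-\varepsilon$. In the last branch this follows from Proposition 3.1. Afterwards the region can only shrink, and $F(x^\circ)$ can only decrease. Since the final regions cover $D$, these cells form an $\varepsilon$-certificate, and $F^*\ge F(x^\circ)-\varepsilon$.

**Cost of a site.** If $C(z)$ is small, then $\|x-z\|_z\le\sqrt n/2$ on $C(z)$. Thus $\theta_j(C(z))\le\min\{1,\sqrt n\,\gamma_j(z)/p_j(z)\}$ for all $j\le2r$, and (2) gives

$$
\operatorname{err}(C(z))\le32nq^2\varepsilon\,Y_\omega(z).
$$

By Proposition 3.3, the total number of relaxations is $O(\sum_{z\in Z}(1+Y_\omega(z))^n)$.

For almost every $x\in E(z)$, we have $\gamma_j(x)\ge0.9\gamma_j(z)$ by (3), and $|p_j(x)|\le p_j(z)+0.1\gamma_j(z)$. These inequalities imply $Y_\omega(x)\ge Y_\omega(z)/3$. By Lemma 3.4, the number of relaxations is therefore $O(Q)$, where

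$$
Q=\int_{P_\omega}(1+Y_\omega(x))^n\sqrt{\det H_\omega(x)}\,dx .
$$

**Expectation.** Represent $(\omega_1,\dots,\omega_{2r})$ as a sum of $n+1$ independent vectors distributed as in Lemma 3.7. Let $\omega^l$ be the $l$th vector and $\omega^{-l}$ the sum of the others, each completed by $n$ weights equal to one.

Regard $H_\omega$ as a sum of rank-one matrices, with $\omega_j$ copies of the $j$th. Any $n$ copies miss at least one of the $n+1$ vectors. Cauchy–Binet thus gives $\det H_\omega\le\sum_l\det H_{\omega^{-l}}$. Also $P_\omega\subset P_{\omega^{-l}}$ and $Y_\omega\le Y_{\omega^l}$. Hence

$$
Q\le\sum_{l=1}^{n+1}\int_{P_{\omega^{-l}}}(1+Y_{\omega^l}(x))^n\sqrt{\det H_{\omega^{-l}}(x)}\,dx .
$$

In the $l$th term, take the expectation over $\omega^l$ first. It is independent of $\omega^{-l}$, so Lemma 3.7 bounds the first factor by $O(1)$. Then apply Proposition 3.6 to $P_{\omega^{-l}}$ with $K=8\kappa$. We obtain

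$$
\mathbb EQ=O\Bigl(L^n\,\mathbb E\Bigl(\sum_j\omega_j\Bigr)^{n/2}\Bigr)=O(L^nT^{n/2}),
$$

because $\sum_j\omega_j-n$ is Poisson with mean $2T\ge2$. □

The convergence statement of [15, Theorem 3.6] now has a counterpart with a rate.

**Corollary 3.9.** *Run* barrier_ratio *with $\varepsilon=2^{-k}W$ for $k=1,2,\dots$, and let $x^k$ be the $k$th output. Then $F(x^k)-F^*\le2^{-k}W$, and every accumulation point of $\{x^k\}$ solves (1). The first $k$ runs solve $O(L^n2^{kn/2})$ relaxations in expectation.*

*Proof.* Sum the bounds of Theorem 3.8, and use the continuity of $F$ on the compact set $D$. □

These results count relaxations, as do the branching counts in [15]. Each relaxation is formed on a cell with $m+O(1)$ constraints. In addition, each iteration solves $2n$ linear programs in $n$ variables with at most $m+2n+|Z|$ constraints. We make no claim that the resulting running time is optimal.

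## 4 Worst-case results

We first give two deterministic bounds. Dividing $D$ into cells with $\operatorname{err}\le\varepsilon$ and solving their relaxations yields an $\varepsilon$-optimal point and an $\varepsilon$-certificate, by Proposition 3.1.

**Theorem 4.1.** *The set $D$ can be divided deterministically into*

$$
O\bigl(\min\{T^n,\ (m+1)^{\lfloor n/2\rfloor}(LT)^{n/2}\}\bigr)
$$

*cells $C$ with $\operatorname{err}(C)\le\varepsilon$.*

*Proof.* Since $\operatorname{err}(D)\le8q^2W$, the first bound follows from Proposition 3.3.

For the second, recall that a polytope of dimension at most $n$ with at most $m+2n$ facets has a bottom-vertex triangulation with $O((m+1)^{\lfloor n/2\rfloor})$ simplices [8]. Fix one simplex of such a triangulation of $D$, with vertices $y_l$ and barycentric coordinates $\xi_l$. Put $K=2\kappa$. Apply Lemma 3.2 to the functions

$$
\frac{w_if_i}{W\Delta_i}\quad(i=1,\dots,r)\qquad\text{and}\qquad\frac{\ln(\xi_l+1/K)}L\quad(\text{all }l),
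$$

whose total oscillation is $O(1)$. We get $O(k^n)$ cells. On each of them, $\sum_{i\le r}w_i\varphi_i=O(W/k)$, and every $\ln(\xi_l+1/K)$ oscillates by at most some $\delta=O(L/k)$.

For $x,x'$ in such a cell, $\xi_l(x)-\xi_l(x')\le\delta(\xi_l(x)+1/K)$. Since $0<p_j(y_l)\le Kp_j(x)$ for $j\le2r$,

$$
p_j(x)-p_j(x')\le\delta\sum_lp_j(y_l)\bigl(\xi_l(x)+1/K\bigr)\le(n+2)\delta\,p_j(x).
$$

Thus $\theta_j=O(L/k)$, and the error of the cell is $O(WL/k^2)$. It suffices to take $k$ of order $\sqrt{LT}$. □

The next theorem shows that this order is exact for bounded $m$. The number of ratios in its instances depends on the parameters.

**Theorem 4.2.** *Let $\kappa_0\ge2$, $L_0=1+\ln\kappa_0$ and $T\ge1$. There is an instance of (1) with $m=0$ and $\kappa\le\kappa_0$ for which, with $\varepsilon=W/T$:*

*(a) every $\varepsilon$-certificate has size $\Omega((T\min\{L_0,T\})^{n/2})$;*

*(b) every $\varepsilon$-certificate whose functions $G_{C,i}$ are constant has size at least $(T/(12n))^n$.*

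*Proof.* Let $0<\ell\le\ln\kappa_0$, to be chosen below, and let $D=[0,e^\ell-1]^n$. Write $\xi_l=1+x_l$ and $s_l=\ln\xi_l\in[0,\ell]$. Put $\sigma(s)=(e^s/(1+e^s))^q$. For small $h>0$, each $l$, and each $y\in h\mathbb Z\cap[-1/h,1/h]$, include the two terms

$$
h\,\sigma(s_l-y)=\left(\frac{h^{1/q}\xi_l}{\xi_l+e^y}\right)^q,\qquad
h\,\sigma(y-s_l)=\left(\frac{h^{1/q}e^y}{\xi_l+e^y}\right)^q .
$$

Then $\kappa\le e^\ell\le\kappa_0$.

The functions $\sigma'$ and $\sigma''$ decay exponentially, and $\int\sigma'=1$. As $h\to0$, the Riemann sums $\sum_yh\sigma'(s-y)$ and $\sum_yh\sigma'(y-s)$ therefore tend to one, uniformly for $s\in[0,\ell]$. It follows that $W\to2n\ell$ and $\operatorname{osc}_DF\to0$. Fix $h\le1/2$ so small that

- $W\le3n\ell$ and $\operatorname{osc}_DF\le\varepsilon$;
- the first Riemann sum is at least $1/2$ on $[0,\ell]$;
- $[-1-\ln q,\ell]\subset[-1/h,1/h]$.

Let $C$ belong to an $\varepsilon$-certificate. At every point of $C$, the nonnegative defects $|f_i|^q-G_{C,i}$ satisfy

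$$
\sum_i\bigl(|f_i|^q-G_{C,i}\bigr)\le F-F^*+\varepsilon\le2\varepsilon\le6n\ell/T. \tag{7}
$$

(a) Suppose two points of $C$ have $\xi_l=a$ and $\xi_l=ae^\delta$, where $0<\delta\le1$. For $b\in[a/(eq),a/q]$ and $\xi\in[a,ea]$,

$$
\frac{d^2}{d\xi^2}\left(\frac\xi{\xi+b}\right)^q
=\frac{qb\,\xi^{q-2}\bigl((q-1)b-2\xi\bigr)}{(\xi+b)^{q+2}}
\le-\frac1{2^{q+2}e^4a^2}.
$$

At least $1/(2h)$ of the values $b=e^y$ lie in this interval. At the midpoint of the two points, each corresponding term exceeds the average of its endpoint values by $\Omega(h\delta^2)$, whereas its convex underestimator is at most that average. By (7), $\delta^2\le c\ell/T$ for a constant $c$ depending only on $n$ and $q$.

Now choose $\ell=\min\{\ln\kappa_0,\,T/(2c)\}$. Then $\delta=1$ is impossible, and so, by convexity of $C$, is any larger difference in $s_l$. In the coordinates $s$, the set $C$ therefore lies in a cube of side $\sqrt{c\ell/T}$. Covering $[0,\ell]^n$ takes at least $(\ell T/c)^{n/2}$ such cubes, and $\ell=\Omega(\min\{L_0,T\})$.

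(b) Suppose $s_l$ differs by $\delta$ at two points of $C$. A constant underestimator of an increasing term is at most the value of that term at the lower point. At the upper point, the terms $h\sigma(s_l-y)$ thus have total defect at least $\delta/2$. By (7), $\delta\le12n\ell/T$, and the same volume comparison applies. □

Part (b) shows that no change of subdivision rule can bring the algorithm of [15] below the exponent $n$ in the worst case. Theorem 3.8 halves that exponent, at a cost polynomial in $\ln\kappa$; for triangulation, $\varepsilon^{-3}$ becomes $\varepsilon^{-3/2}$. By part (a), termwise convex relaxations cannot do better in $\varepsilon$ for any fixed bound $\kappa_0\ge2$.

One gap remains. For unbounded $m$, the better of the upper bounds in Theorems 3.8 and 4.1 exceeds the lower bound by a factor of at most order $L^{n/2}$, and we do not know whether this factor can be removed. The constants in our proofs grow quickly with $n$, and we have not tested the algorithm numerically. The practical behavior of the packing argument, which has been effective for coverings by Macbeath regions [1] and in other geometric approximation problems [11], is left for future study in this setting.
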